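# Approximate Cyclic Quasimonotonicity and the $L^p$ Distance to Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A lower semicontinuous function is known to be quasiconvex exactly when its Clarke-Rockafellar subdifferential is cyclically quasimonotone. This criterion is shown to be stable in $R^n$. If $f$ is lower semicontinuous on an open convex set and $\partial f$ satisfies the cycle condition up to a finite upper semicontinuous error $\varepsilon(x)$, then some quasiconvex $g$ satisfies $\|f-g\|_p\le C(n)\,p\,\|\varepsilon\|_p$ for all $1\le p<\infty$. The same holds for gradients of Sobolev functions, with Borel errors. The constant does not depend on the domain, its order in $p$ is optimal, and the estimate fails for $p=\infty$.

In an arbitrary Banach space, and for constant $\varepsilon$, the lower semicontinuous functions whose subdifferential is properly quasimonotone up to $\varepsilon$ are characterized by a logarithmic inequality.

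## 1. Introduction

Let $f$ be a lower semicontinuous (lsc) function on a Banach space, with Clarke-Rockafellar subdifferential $\partial f$. Luc [10] and Aussel, Corvellec and Lassonde [2] proved that quasiconvexity of $f$ is equivalent to quasimonotonicity of $\partial f$. Daniilidis and Hadjisavvas [3, Theorem 3.2] showed that it is also equivalent to cyclic quasimonotonicity: every finite cycle of points $x_i$, with $x_i^*\in\partial f(x_i)$, has a step for which $(x_i^*,x_{i+1}-x_i)\le0$. Recently De Pascale and Pegon [4] obtained the corresponding integration theorem: in a separable Banach space, every cyclically quasimonotone operator is normal to the sublevel sets of some lsc quasiconvex function.

In these results the condition on the operator holds exactly. First-order conditions with an error term are considered by Alizadeh and Lara [1] and by Dey and Reich [5]. They lead to the quasiconvexity inequality with an error on each segment. In finite dimensions, a uniformly bounded error of that kind gives uniform approximation by a quasiconvex function (Nikodem [13]). Such estimates depend on the worst violation, and give no information when the error is small only in the mean.

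We assume only that every cycle has a step for which
$$(x_i^*,x_{i+1}-x_i)\le\varepsilon(x_i),$$
where the function $\varepsilon\ge0$ may be very large on small sets. Our main result, Theorem 4.1, provides on any open convex $\Omega\subseteq R^n$ a quasiconvex function $g$ such that
$$\|f-g\|_{L^p(\Omega)}\le C(n)\,p\,\|\varepsilon\|_{L^p(\Omega)},\qquad 1\le p<\infty. \tag{1.1}$$
Here either $f$ is lsc and $\varepsilon$ is finite and upper semicontinuous (usc), or $f\in W^{1,1}_{loc}$, its gradient replaces $\partial f$, and $\varepsilon$ is Borel. Thus the criterion of [3] becomes a linear, affinely invariant estimate. In particular, on a bounded domain, a function whose gradient is $L^p$-close to a cyclically quasimonotone field is $L^p$-close to a quasiconvex function. The rigidity estimate of Friesecke, James and Müller [8] and the directed Poincaré inequalities of Ferreira Pinto [7] are results of the same type, for rigid motions and for coordinatewise monotone functions. We know of no earlier estimate of this type for quasiconvexity.

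In section 2 we treat constant errors in Banach spaces, where we obtain a pointwise characterization. Section 3 contains the geometric part of the proof of (1.1), namely the study of certain caps which can be removed from a convex set. In section 4 we build the sublevel sets of $g$ by removing these caps, and we show that the factor $p$ is necessary. The proof borrows Macbeath's regions [11], their engulfing property [6], the stopping argument of John and Nirenberg [9] and Maz'ya's truncation method [12].

## 2. Cyclic and proper quasimonotonicity with an error

Let $X$ be a Banach space and $(x^*,x)$ the pairing with its dual. For a lsc function $f:X\to R\cup\{+\infty\}$ and $x\in dom(f)$, the set $\partial f(x)$ consists of all $x^*$ with $(x^*,d)\le f^\uparrow(x,d)$ for every $d$, where (see [14])
$$f^\uparrow(x,d)=\sup_{\rho>0}\ \limsup_{\substack{u\to x,\ f(u)\to f(x)\\ t\searrow0}}\ \inf_{\|d'-d\|<\rho}\frac{f(u+td')-f(u)}{t}. \tag{2.1}$$
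Outside $dom(f)$ the subdifferential is empty.

**Definition 2.1.** *Let $T:X\to2^{X^*}$, and let $\varepsilon$ be a nonnegative real function defined at least on the domain of $T$. The operator $T$ is called*

*(i) $\varepsilon$-cyclically quasimonotone, if whenever $x_i^*\in T(x_i)$ for $i=1,\dots,m$ and $x_{m+1}=x_1$, some $i$ satisfies $(x_i^*,x_{i+1}-x_i)\le\varepsilon(x_i)$;*

*(ii) $\varepsilon$-properly quasimonotone, if whenever $x_i^*\in T(x_i)$ for $i=1,\dots,m$ and $y\in co\{x_1,\dots,x_m\}$, some $i$ satisfies $(x_i^*,y-x_i)\le\varepsilon(x_i)$.*

For $\varepsilon=0$ these are the cyclic and proper quasimonotonicity of [3]. We recall two known results.

**Theorem 2.2.** *Let $f:X\to R\cup\{+\infty\}$ be lsc.*

*(i) ([3, Theorem 3.2 and Corollary 4.5]) Quasiconvexity of $f$, cyclic quasimonotonicity of $\partial f$ and proper quasimonotonicity of $\partial f$ are equivalent.*

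*(ii) ([16, Theorem 4.3]) Let $b\in dom(f)$, $a\ne b$, and let $r\le f(a)$ be real. There exist $c\in[b,a)$, $z_k\to c$ and $z_k^*\in\partial f(z_k)$ such that*
$$\liminf(z_k^*,a-z_k)\ge(r-f(b))\frac{\|a-c\|}{\|a-b\|},\qquad \liminf(z_k^*,a-b)\ge r-f(b).$$

Part (ii) is usually stated with $r=f(a)$; the above form follows by lowering $f$ to $r$ at the single point $a$. Combining its two inequalities, we get
$$\liminf(z_k^*,q-z_k)\ge(r-f(b))\frac{\|q-c\|}{\|a-b\|}\quad\text{for } q=a+L(a-b),\ L\ge0. \tag{2.2}$$

The argument of [3, Proposition 4.4(ii)] is not affected by the error:

**Proposition 2.3.** *Every $\varepsilon$-cyclically quasimonotone operator is $\varepsilon$-properly quasimonotone.*

**Proof:** Suppose that $y\in co\{x_1,\dots,x_m\}$ and $(x_i^*,y-x_i)>\varepsilon(x_i)$ for all $i$. Then each $i$ has an index $j(i)$ with $(x_i^*,x_{j(i)}-x_i)>\varepsilon(x_i)$. A periodic orbit of the map $i\mapsto j(i)$ is a cycle violating Definition 2.1(i). ■

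**Lemma 2.4.** *Let $f$ be lsc, $b\in dom(f)$, $w\neq b$, $0<s<1$ and $z(\sigma)=w+\sigma(b-w)$. Let $\varepsilon\ge0$ be real valued and usc on $[z(s),b]$, and suppose that*
$$f(z(s))>f(b)+\int_s^1\varepsilon(z(\sigma))\frac{d\sigma}{\sigma}.$$
*Then there exist $c\in[z(s),b]$, $\gamma>\varepsilon(c)$, $z_k\to c$ and $z_k^*\in\partial f(z_k)$ such that*
$$\liminf(z_k^*,q-z_k)\ge t\gamma\quad\text{for } q=c+t(w-c),\ t\ge1. \tag{2.3}$$

**Proof:** For a partition $s=\sigma_0<\dots<\sigma_N=1$, let $\varepsilon_j$ be the maximum of $\varepsilon(z(\sigma))$ on $[\sigma_j,\sigma_{j+1}]$ and put $e_j=\varepsilon_j(\sigma_{j+1}-\sigma_j)/\sigma_j$. By upper semicontinuity and bounded convergence, $\sum e_j$ tends to the integral as the mesh tends to zero. Hence, for a fine partition, some $j$ satisfies $f(z(\sigma_j))>f(z(\sigma_{j+1}))+e_j$.

Choose a real $r$ with $f(z(\sigma_{j+1}))+e_j<r\le f(z(\sigma_j))$ and apply (2.2) to these two points. This gives (2.3) with
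$$\gamma=\big(r-f(z(\sigma_{j+1}))\big)\frac{\sigma_j}{\sigma_{j+1}-\sigma_j}>\varepsilon_j\ge\varepsilon(c).\qquad ■$$

**Theorem 2.5.** *Let $f:X\to R\cup\{+\infty\}$ be lsc and let $\varepsilon\ge0$ be a constant. Then $\partial f$ is $\varepsilon$-properly quasimonotone if and only if, for all $x_1,\dots,x_m\in dom(f)$, $y\in co\{x_1,\dots,x_m\}$ and $s_1,\dots,s_m\in(0,1)$, some $i$ satisfies*
$$f(y+s_i(x_i-y))\le f(x_i)+\varepsilon\log(1/s_i). \tag{2.4}$$

**Proof:** Suppose that (2.4) fails for every $i$. We may assume that all weights in the convex combination $y$ are positive. By lower semicontinuity, (2.4) fails for every $i$ throughout an open neighborhood $N$ of $y$. In particular no $x_i$ lies in $N$, and $m\ge2$.

We replace the points $x_j$, one at a time, by points $u_j$ with subgradients $u_j^*$. After step $j$ we require a point $y_j\in N$ which is a convex combination of $u_1,\dots,u_j,x_{j+1},\dots,x_m$ with positive weights, and which satisfies $(u_i^*,y_j-u_i)>\varepsilon$ for $i\le j$. Start with $y_0=y$.

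At step $j$ apply Lemma 2.4 with $w=y_{j-1}$, $b=x_j$ and $s=s_j$. Since $c\in(y_{j-1},x_j]$, we can write $y_{j-1}=c+(q-c)/t$, where $t>1$ and $q$ is a convex combination of the other $m-1$ points with positive weights. Set
$$u_j=z_k,\qquad u_j^*=z_k^*,\qquad y_j=z_k+(q-z_k)/t.$$
As $k\to\infty$ we have $y_j\to y_{j-1}$, and $\liminf(u_j^*,y_j-u_j)\ge\gamma>\varepsilon$ by (2.3). So the requirements hold for large $k$. The point $y_m$ shows that $\partial f$ is not $\varepsilon$-properly quasimonotone.

For the converse we perturb the points as in the proof of [3, Theorem 3.2]. Suppose that $y=\sum\lambda_ix_i$ is a convex combination and that $(x_i^*,y-x_i)>\varepsilon'>\varepsilon$ for all $i$, with $x_i^*\in\partial f(x_i)$. By (2.1) there exist $\rho>0$, points $u_i\in dom(f)$ with $\|u_i-x_i\|<\rho/2$, and numbers $t_i\in(0,1)$ so small that $\varepsilon't_i\ge-\varepsilon\log(1-t_i)$, such that
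$$f(u_i+t_id)>f(u_i)+\varepsilon't_i\quad\text{whenever }\|d-(y-x_i)\|<\rho.$$
Take $y'=\sum\lambda_iu_i$ and $d=y'-u_i$. Then (2.4) fails for all $i$, for the points $u_i$, $y'$ and the numbers $s_i=1-t_i$. ■

For $\varepsilon=0$, condition (2.4) is equivalent to quasiconvexity: in one direction let $s_i\to0$, and in the other choose $i$ with $f(x_i)$ maximal. Thus Theorem 2.5 contains [3, Corollary 4.5].

## 3. Poles, cells and caps

From now on $\Omega\subseteq R^n$ is nonempty, open and convex, and $\varepsilon:\Omega\to[0,\infty)$ is Borel. We assume that $T$ is $\varepsilon$-properly quasimonotone and that one of the following holds:

(A) $f\in W^{1,1}_{loc}(\Omega)$ is a real Borel function, $T(x)=\{\nabla f(x)\}$ on a set of full measure, and $T(x)=\emptyset$ elsewhere.

(B) $f:\Omega\to R\cup\{+\infty\}$ is lsc, $T=\partial f$, and $\varepsilon$ is usc.

We write $|E|$ for Lebesgue measure and $D(x,r)$ for open Euclidean balls. The letters $C$, $c$, $c_i$ now denote positive constants depending only on $n$.

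A point $w\in\Omega$ is a *pole* of an open convex set $U\subseteq\Omega$ if
$$(z^*,w-z)\le\varepsilon(z)\quad\text{for all } z\in U,\ z^*\in T(z).$$
The poles of $U$ clearly form a convex set. The next lemma contains everything else that we shall use about $T$.

**Lemma 3.1.** *(i) For each $x\in\Omega$ there is an open half-space $H(x)$, with $x$ on its boundary, such that $x$ is a pole of $H(x)\cap\Omega$.*

*(ii) Let $w$ be a pole of $U$, $0<s<1$ and $\alpha<\beta$. Write $z(\sigma)=w+\sigma(b-w)$. For almost every $b\in U$ such that $z(s)\in U$, $f(z(s))\ge\beta$ and $f(b)\le\alpha$, we have*
$$\beta-\alpha\le\int_s^1\big(\varepsilon\,1_{\{\alpha<f<\beta\}}\big)(z(\sigma))\frac{d\sigma}{\sigma}. \tag{3.1}$$

**Proof:** (i) By Definition 2.1(ii), $x$ is not in the convex hull of the points $z$ for which $(z^*,x-z)>\varepsilon(z)$ for some $z^*\in T(z)$. Hence this hull lies in a closed half-space with $x$ on its boundary. Let $H(x)$ be the complement.

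(ii) In case (A), the truncation $h=\min\{\beta,\max\{\alpha,f\}\}$ has gradient $1_{\{\alpha<f<\beta\}}\nabla f$. For almost every $b$ with $[z(s),b]\subseteq U$,
$$h(z(s))-h(b)=\int_s^1\big(\nabla h(z(\sigma)),w-z(\sigma)\big)\frac{d\sigma}{\sigma}.$$
This follows by mollification, since the maps $b\mapsto z(\sigma)$ are homotheties with ratio in $[s,1]$. For the same reason, for almost every $b$ we have $T(z(\sigma))\ne\emptyset$ for almost every $\sigma$. The definition of a pole now gives (3.1).

In case (B) we may use Lemma 2.4, after setting $f=+\infty$ outside a compact neighborhood of the segment. Its conclusion with $t=1$ would give $(z_k^*,w-z_k)>\varepsilon(z_k)$ for large $k$, which is impossible for a pole. Applying this to subsegments, we obtain
$$f(z(\sigma'))\le f(z(\sigma''))+\int_{\sigma'}^{\sigma''}\varepsilon(z(\sigma))\frac{d\sigma}{\sigma}\qquad(s\le\sigma'<\sigma''\le1).$$
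Let $\sigma''$ be the first parameter at which $f\le\alpha$. Let $\sigma'$ range over the earlier parameters at which $f\ge\beta$, and let it tend to their supremum. Between this supremum and $\sigma''$ we have $\alpha<f<\beta$, so (3.1) follows. ■

We fix a half-space $H(x)$ for each $x$. No measurability of this choice is needed.

Let $K\subseteq\Omega$ be bounded, open and convex. The Macbeath region of $z\in K$, translated to the origin, is
$$M_K(z)=\{v:\ z\pm v\in K\}.$$
It is open, convex and symmetric. If $\xi=z+\rho u\in K$ with $u\in M_K(z)$ and $\rho>0$, then
$$M_K(\xi)\subseteq(1+\rho)M_K(z), \tag{3.2}$$
because $z\pm v/(1+\rho)$ is a convex combination of $\xi\pm v$ and $z-u$.

A *cell* of $K$ is a set $B=z+S$, where $S=rM$, $M=M_K(z)$ and $0<r\le1/2$. We keep these letters for the data of a cell and write $tB=z+tS$. For $\ell\ge3$ let
$$B^\ell=\{\xi\in\ell B:\ \xi+\ell^{-1}\overline M\subseteq K\}.$$
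This set is open and convex, and $B\subseteq B^\ell\subseteq K$. By (3.2),
$$\ell^{-1}M\subseteq M_K(\xi)\subseteq\ell M\quad\text{for }\xi\in B^\ell. \tag{3.3}$$

**Lemma 3.2.** *Let $\ell\ge3$, and let $\mathcal F$ be either*

*(i) a family of cells of one set $K$, or*

*(ii) a finite sequence of cells $B_j$ of sets $K_1\supseteq K_2\supseteq\cdots$, with $r_j\ge1/\ell$.*

*Then $\mathcal F$ has a countable subfamily $\mathcal G$ whose sets $B^\ell$ are disjoint, such that each $B'\in\mathcal F$ satisfies $\ell B'\subseteq5\ell^5B$ for some $B\in\mathcal G$. In case (i) we may also require $|B'|\le2|B|$.*

*Consequently, if $\mu\ge0$ is measurable, $t>0$ and $\int_{B^\ell}\mu\ge t|B|$ for all $B\in\mathcal F$, then*
$$\Big|\bigcup_{B\in\mathcal F}\ell B\Big|\le\frac{(5\ell^5)^n}{t}\int_\Omega\mu. \tag{3.4}$$

**Proof:** We select as in Vitali's lemma: by decreasing dyadic ranges of volume in case (i), and in the given order in case (ii). For each $B'$ this yields a selected $B$ and a point $\xi\in B^\ell\cap B'^\ell$, with $|B'|\le2|B|$ in case (i) and $K'\subseteq K$ in case (ii). By (3.3), $M'\subseteq\ell^2M$.

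In case (i) we also have $M\subseteq\ell^2M'$, so a comparison of volumes gives $r'\le2\ell^2r$. In case (ii) we have $r'\le\ell r$. In both cases $S'\subseteq2\ell^4S$, whence
$$\ell B'\subseteq\xi+2\ell S'\subseteq5\ell^5B.$$
Summation over $\mathcal G$ gives (3.4). ■

We fix the constants
$$A=5\cdot3^5,\qquad\theta=\frac1{32nA^n},\qquad R_0=(8/\theta)^n,\qquad\Lambda=R_0^3,\qquad q=1+\frac1{2n}.$$
A further constant $\kappa=\kappa(n)>0$ is chosen in the next proof. For $\alpha\in R$ and $\tau>0$ put
$$\mu_{\alpha,\tau}=\frac{\varepsilon}{\tau}\,1_{\{\varepsilon>\kappa\tau\}}\,1_{\{\alpha<f<\alpha+2\tau\}},\qquad I(\alpha,\tau)=\int_\Omega\mu_{\alpha,\tau}.$$
If $\kappa\log(1/s)\le1/2$, then (3.1), for either of the level intervals $(\alpha,\alpha+\tau)$ and $(\alpha+\tau,\alpha+2\tau)$, implies
$$\int_s^1\mu_{\alpha,\tau}(z(\sigma))\frac{d\sigma}{\sigma}\ge\frac12. \tag{3.5}$$

The next lemma shows that high values of $f$ spread from a set of substantial measure into a half-space.

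**Lemma 3.3.** *Let $B$ be a cell of $K$, and let $E\subseteq K\cap AB$ be measurable with $|E|\ge|B|/16$. There is a point $x$ satisfying*
$$x\in E+\tfrac\theta8S,\qquad x+\tfrac\theta2M\subseteq K, \tag{3.6}$$
*which has the following property. If $f\ge\alpha+2\tau$ on $E$, and $V\subseteq H(x)\cap K\cap\Lambda B$ is open and convex with $x\in\overline V$, then*
$$|V\cap\{f\le\alpha\}|\le C\int_V\mu+C|B|\min\{1,m\}^q, \tag{3.7}$$
*where $\mu=\mu_{\alpha,\tau}$ and $m=|B|^{-1}\int_{B^\Lambda}\mu$.*

**Proof:** The statement and the properties of poles are affinely invariant. By John's theorem (see [15]) we may assume that $z=0$ and $D(0,1)\subseteq S\subseteq D(0,\sqrt n)$. Put $\rho=A\sqrt n$. We shall use twice the fact that a convex subset of $D(0,\rho)$ whose volume is bounded below contains a ball whose radius is bounded below.

*Step 1: choice of $x$.* Let $Q=K\cap AB$ and $E'=E\cap(1-\theta)Q$. Since $|Q\setminus(1-\theta)Q|\le n\theta A^n|B|$, we have $|E'|\ge|B|/32$. By convexity, $a+\theta M\subseteq K$ for all $a\in E'$.

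For $0<\delta\le1$, let $E_\delta$ be the set of $a\in E'$ with $|E'\cap D(a,\delta)|\ge c_0\delta^n$. Cover $D(0,\rho)$ by at most $C\delta^{-n}$ cubes of diameter less than $\delta$. A cube meeting $E'\setminus E_\delta$ meets $E'$ in measure less than $c_0\delta^n$. So for small $c_0$ we have $|E_\delta|\ge|B|/64$, whatever $\delta$ is.

A set of this measure in $D(0,\rho)$ cannot lie in a thin slab. We can therefore choose $a_0,\dots,a_n\in E_\delta$, each at distance at least $c$ from the affine hull of its predecessors. Their convex hull contains a ball $D(w_0,2c_1)$, where $c_1\le\theta/8$ does not depend on $\delta$.

If $w\in D(w_0,c_1)$, then $D(w,c_1)$ lies in this simplex, so $D(a_i,c_1)\subseteq H(w)$ for some $i$. Thus $D(w_0,c_1)$ is covered by the sets of poles of the $n+1$ balls $D(a_i,c_1)\subseteq K$. These sets are convex. Hence there are a vertex $a_*$ and a ball $D(w_1,c_2)\subseteq D(w_0,c_1)$ consisting of poles of $U=D(a_*,c_1)$. Again $c_2$ does not depend on $\delta$.

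We carry out this construction with
$$L=4\rho/c_1,\qquad\delta=c_2/(1+2L),$$
and set $x=a_*+(a_*-w_1)/L$. Then $\|x-a_*\|\le c_1/2$, so both $E_0=E'\cap D(a_*,\delta)$ and $P=D(x,\delta)$ lie in $U$. Since $U\subseteq a_*+\frac\theta8S$ and $a_*+\theta M\subseteq K$, relations (3.6) hold and $U\subseteq B^\Lambda$. Finally put
$$s_0=\frac L{1+L},\qquad s_1=\frac{\delta}{2\Lambda\sqrt n},\qquad\kappa=\frac1{2\log(1/s_1)}.$$
As $s_1<1/2\le s_0$, relation (3.5) is available for both $s_0$ and $s_1$.

*Step 2: from $E_0$ to $P$.* Let $Z=P\cap\{f\le\alpha+\tau\}$. For $a\in E_0$ and $b\in P$, the point $w=(1+L)a-Lb$ lies in $D(w_1,c_2)$, so it is a pole of $U$. Moreover $a=w+s_0(b-w)$. The change of variables $(a,b)\mapsto(w,b)$ is linear and invertible. Fubini's theorem and (3.5), together with $(1-s_0)/s_0\le1$, therefore give
$$\int_0^1\mu(b+u(a-b))\,du\ge\frac12\quad\text{for almost every }(a,b)\in E_0\times Z.$$
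Integrate over $a\in E_0$ and substitute $\xi=b+u(a-b)$. Since $U$ has diameter at most $1$, we obtain for almost every $b\in Z$
$$\frac{c_0\delta^n}{2}\le\int_U\mu(\xi)\int_{\|\xi-b\|}^1u^{-n}\,du\,d\xi\le2\int_U\mu(\xi)\,\|\xi-b\|^{\frac12-n}\,d\xi.$$
Comparison with a ball centered at $\xi$ gives $\int_Z\|\xi-b\|^{\frac12-n}db\le C|Z|^{1/(2n)}$. Integration over $Z$ thus yields $|Z|\le Cm|Z|^{1/(2n)}$. As $|Z|\le C$, this gives first $|Z|\le Cm$ and then
$$|Z|\le C\min\{1,m\}^q. \tag{3.8}$$

*Step 3: from $P$ to $V$.* For $b\in V$, the point $a=x+s_1(b-x)$ belongs to $P\cap V$. The points $b$ for which $a\in Z$ form a set of measure at most $s_1^{-n}|Z|$. Since $x$ is a pole of $V$, almost every other $b\in V\cap\{f\le\alpha\}$ satisfies
$$\int_{s_1}^1\mu(x+\sigma(b-x))\frac{d\sigma}{\sigma}\ge\frac12.$$
The homotheties involved map $V$ into itself, so the integral of the left side over $b\in V$ is at most $s_1^{-n-1}\int_V\mu$. Together with (3.8), this proves (3.7). ■

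**Definition 3.4.** *Let $B$, $E$ and $x$ be as in Lemma 3.3, with $f\ge\lambda$ on $E$. If $Y=H(x)\cap K$ is contained in $x+R_0S$, we call $Y$ a $\lambda$-cap of $K$, with cell $B$.*

A $\lambda$-cap is also a $\lambda'$-cap for every $\lambda'\le\lambda$. It contains half of $x+\frac\theta2M$ and is contained in half of $x+R_0rM$. Hence
$$|Y|\ge c|B|,\qquad r\ge\frac{\theta}{2R_0}\ge\frac1\Lambda,\qquad Y\subseteq\Lambda B. \tag{3.9}$$

We first show that the removal of caps discards few points where $f$ is low.

**Proposition 3.5.** *Let $Y_j$ be countably many disjoint $\lambda$-caps of sets $K_j$ which are totally ordered by inclusion. If $\alpha+2\tau\le\lambda$, then*
$$\sum_j|Y_j\cap\{f\le\alpha\}|\le C\,I(\alpha,\tau).$$

**Proof:** Apply (3.7) with $V=Y_j$, and let $B_j$, $m_j$ be the corresponding data. By disjointness, $\sum\int_{Y_j}\mu\le I(\alpha,\tau)$. By (3.9) and Lemma 3.2(ii), applied to finite subfamilies,
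$$\sum_{m_j>t}|B_j|\le C\Big|\bigcup_{m_j>t}Y_j\Big|\le\frac Ct\,I(\alpha,\tau)\qquad(t>0).$$
Since $q>1$, we conclude that
$$\sum_j|B_j|\min\{1,m_j\}^q=\int_0^1q\,t^{q-1}\sum_{m_j>t}|B_j|\,dt\le C\,I(\alpha,\tau).\qquad ■$$

We next show that when no cap is left, few points remain where $f$ is high.

**Proposition 3.6.** *If $K$ has no $\lambda$-cap, then for all $\alpha\ge\lambda$ and $\tau>0$,*
$$|K\cap\{f>\alpha+2\tau\}|\le\tfrac14|K\cap\{f>\alpha\}|+C\,I(\alpha,\tau). \tag{3.10}$$

**Proof:** Put $F=K\cap\{f>\alpha\}$, $F'=K\cap\{f>\alpha+2\tau\}$ and $\mu=\mu_{\alpha,\tau}$. Call a cell $B$ of $K$ *dense* if $|B\cap F|\ge|B|/4$. Let $v(\xi)$ be the supremum of $|B|$ over the dense cells with $\xi\in3B$, or $0$ if there are none. The function $v$ is bounded and lsc. By Lebesgue's density theorem it is positive almost everywhere on $F$.

Apply Lemma 3.2(i), with $\ell=3$, to the family of dense cells. We obtain disjoint dense cells $B_i$ such that the sets
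$$E_i=F'\cap AB_i\cap\{v\le4|B_i|\}$$
cover almost all of $F'$. Indeed, if $v(\xi)>0$, it suffices to consider a dense cell $B'$ with $\xi\in3B'$ and $|B'|\ge v(\xi)/2$.

Since $\sum|B_i|\le4|F|$, the sets $E_i$ with $|E_i|<|B_i|/16$ have total measure at most $|F|/4$. We claim that every other cell $B=B_i$ satisfies
$$\int_{B^\Lambda}\mu\ge c|B|. \tag{3.11}$$
By (3.4) with $\ell=\Lambda$, this claim implies (3.10).

Let $x$ be given by Lemma 3.3 for $B$ and $E_i$. As $H(x)\cap K$ is not a $\lambda$-cap, it contains a point $y$ with $y-x$ on the boundary of $R_0S$. Put $z'=(x+y)/2$ and $M'=M_K(z')$. Then $z'\in H(x)\cap R_0B$, and (3.6) and (3.2) give
$$\tfrac\theta4M\subseteq M'\subseteq R_0M,\qquad\tfrac12(y-x)\in M'.$$
Consider the cell $B'=z'+S'$, where $S'=r'M'$ and $r'=\min\{1/2,R_0r/\theta\}$. Inspecting the two possible values of $r'$, we find
$$\tfrac\theta4S\subseteq S'\subseteq\tfrac{R_0^2}{\theta}S,\qquad\tfrac14(y-x)\in\overline{S'}. \tag{3.12}$$
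In particular $B'\subseteq\Lambda B$. Also $B'+\frac\theta8M\subseteq z'+M'\subseteq K$, so $B'\subseteq B^\Lambda$.

By (3.12), $S'$ contains the sets $\frac t8(y-x)+\frac\theta8S$ for $-1\le t\le1$. At least $R_0/\theta$ of them can be chosen disjoint. Therefore
$$|B'|\ge\frac{R_0}\theta\Big(\frac\theta8\Big)^n|B|>4|B|.$$
On the other hand, (3.6) provides $a\in E_i$ with $a-x\in S'$. Since $x-z'\in2\overline{S'}$, we have $a\in3B'$. But $v(a)\le4|B|<|B'|$, so $B'$ is not dense.

The cell $B'$ is symmetric about $z'\in H(x)$, so at least half of it lies in $H(x)$. It follows that $V=H(x)\cap B^\Lambda$ satisfies
$$|V\cap\{f\le\alpha\}|\ge|B'|/4\ge|B|.$$
Since $x\in B^\Lambda$, relation (3.7) applies to $V$. As $\min\{1,m\}^q\le m$, it gives (3.11). ■

## 4. The distance to the quasiconvex functions

We can now prove the main result. We interpret $f-g$ as $0$ at points where both functions equal $+\infty$.

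**Theorem 4.1.** *Let $\Omega\subseteq R^n$ be open and convex, and let $\varepsilon:\Omega\to[0,\infty)$ be Borel. Assume either that*

*(A) $f\in W^{1,1}_{loc}(\Omega)$ and $T$ is the restriction of $\nabla f$ to a set of full measure, or that*

*(B) $f:\Omega\to R\cup\{+\infty\}$ is lsc, $T=\partial f$ and $\varepsilon$ is usc.*

*If $T$ is $\varepsilon$-cyclically quasimonotone, or merely $\varepsilon$-properly quasimonotone, then there is a lsc quasiconvex function $g:\Omega\to[-\infty,+\infty]$ such that*
$$\|f-g\|_{L^p(\Omega)}\le C\,p\,\|\varepsilon\|_{L^p(\Omega)}\quad\text{for all }1\le p<\infty. \tag{4.1}$$
*The constant $C$ depends only on $n$, and $g$ does not depend on $p$.*

**Proof:** By Proposition 2.3, the results of section 3 apply.

*Step 1: removal of caps.* Fix a positive integer $k$ and start with $K=\Omega_k=\Omega\cap D(0,k)$. Go through the levels $\lambda\in2^{-k}\mathbb Z\cap[-k,k]$ in decreasing order. At level $\lambda$, as long as $K$ has a $\lambda$-cap $H(x)\cap K$, replace $K$ by $K\setminus\overline{H(x)}$. We continue transfinitely, taking the interior of the intersection at limit ordinals.

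The removed caps are disjoint and have positive measure, so the process stops at a countable ordinal. Let $K_\lambda^k$ be the resulting open convex set, possibly empty, and start the next level from it.

The set $K_\lambda^k$ has no $\lambda$-cap. Since boundaries of convex sets are null, $\Omega_k\setminus K_\lambda^k$ is, up to a null set, a union of $\lambda$-caps as in Proposition 3.5. Hence
$$|(\Omega_k\setminus K_\lambda^k)\cap\{f\le\nu-t\}|\le C\,I(\nu-t,t/2)\qquad(\nu\le\lambda,\ t>0). \tag{4.2}$$
Let $t=t_0>t_1>\dots>0$ and $\tau_j=(t_j-t_{j+1})/2$. Since $|K_\lambda^k|<\infty$, iteration of (3.10) gives
$$|K_\lambda^k\cap\{f>\nu+t\}|\le C\sum_{j\ge0}4^{-j}I(\nu+t_{j+1},\tau_j)\qquad(\nu\ge\lambda). \tag{4.3}$$

*Step 2: definition of $g$.* By Blaschke's selection theorem (see [15]), a uniformly bounded sequence of convex sets has a subsequence whose indicator functions converge almost everywhere. A diagonal argument gives a subsequence along which $1_{K_\lambda^k}$ converges almost everywhere in $\Omega$, for every dyadic rational $\lambda$.

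Let $K_\lambda$ be the set of points which belong to $K_\lambda^k$ for all large $k$ in this subsequence. These sets are convex and increase with $\lambda$. By Fatou's lemma, (4.2) and (4.3) hold with $\Omega$, $K_\lambda$ in place of $\Omega_k$, $K_\lambda^k$. Define
$$g(x)=\inf\{\lambda\text{ dyadic}:\ x\in\overline{K_\lambda}\},$$
with closures taken in $\Omega$. As $\{g\le\nu\}=\bigcap_{\lambda>\nu}\overline{K_\lambda}$, the function $g$ is lsc and quasiconvex.

The set $\{g>\nu\}$ is the monotone union of the sets $\Omega\setminus\overline{K_\lambda}$ for $\lambda>\nu$. The set $\{g<\nu\}$ is the monotone union of the sets $\overline{K_\lambda}$ for $\lambda<\nu$. Consequently, for every real $\nu$,
$$\begin{aligned}
|\{g>\nu,\ f\le\nu-t\}|&\le C\,I(\nu-t,t/2),\\
|\{g<\nu,\ f>\nu+t\}|&\le C\sum_{j\ge0}4^{-j}I(\nu+t_{j+1},\tau_j).
\end{aligned} \tag{4.4}$$

*Step 3: integration over the levels.* Put $\Phi(u)=\int_{\{\varepsilon>u\}}\varepsilon$. By Tonelli's theorem,
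$$\int_RI(\alpha,\tau)\,d\alpha\le2\Phi(\kappa\tau).$$
Given $p\ge1$, choose $t_j=2^{-j/p}t$. Then $\tau_j\ge2^{-j/p}t/(4p)$. Integrating (4.4) in $\nu$ and adding, we get
$$\int_\Omega(|f-g|-t)_+\le C\sum_{j\ge0}4^{-j}\,\Phi\Big(\frac{\kappa\,2^{-j/p}\,t}{4p}\Big). \tag{4.5}$$
For $p=1$, relation (4.1) follows by letting $t\to0$. For $p>1$, multiply (4.5) by $p(p-1)t^{p-2}$ and integrate over $t>0$. This gives
$$\int_\Omega|f-g|^p\le C\,p\,\Big(\frac{4p}\kappa\Big)^{p-1}\sum_{j\ge0}4^{-j}\,2^{j(p-1)/p}\int_\Omega\varepsilon^p.$$
The sum is at most $2$, and (4.1) follows on taking $p$-th roots. ■

**Corollary 4.2.** *Let $\Omega\subseteq R^n$ be bounded, open and convex, and let $f\in W^{1,1}_{loc}(\Omega)$. Let $G:\Omega\to R^n$ be a Borel field which is cyclically quasimonotone, pseudomonotone or properly quasimonotone. Then some lsc quasiconvex $g:\Omega\to[-\infty,+\infty]$ satisfies*
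$$\|f-g\|_p\le C\,p\ \mathrm{diam}(\Omega)\,\|\nabla f-G\|_p\qquad(1\le p<\infty).$$

**Proof:** In all three cases $G$ is properly quasimonotone, by [3, Proposition 4.4] and the convexity of $\Omega$. Hence $\nabla f$ is $\varepsilon$-properly quasimonotone with $\varepsilon(x)=\mathrm{diam}(\Omega)\|\nabla f(x)-G(x)\|$. ■

The following example shows that the dependence on $p$ in (4.1) has the right order.

**Example 4.3.** Let $\Omega=(-1,1)^n$, and let $x^1$ denote the first coordinate of $x$. Consider the Lipschitz functions
$$f_N(x)=\min\{N,\log(1/|x^1|)\}.$$
Their nonzero subgradients have the form $-te_1/x^1$ with $0<t\le1$. In a cycle, choose the point $x$ with the largest $|x^1|$, and let $y$ be its successor. Then $(x^*,y-x)$ is either $0$ or $t(1-y^1/x^1)\le2$. Thus $\partial f_N$ is $\varepsilon$-cyclically quasimonotone with $\varepsilon\equiv2$.

Let $g$ be any quasiconvex function. For $|x^1|<1/4$ we have $g(x)\le\max_\pm g(x\pm e_1/2)$, while $f_N(x\pm e_1/2)\le\log4$. It follows that
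$$3\|f_N-g\|_p\ge\|(f_N-\log4)_+\|_p\qquad(1\le p\le\infty).$$
For finite $p$, as $N\to\infty$ the right side tends to
$$\big(|\Omega|\,\Gamma(p+1)/4\big)^{1/p}\ge\frac{p}{8e}\,\|\varepsilon\|_p.$$
So the best constant in (4.1) is at least $p/(24e)$, in every dimension. For $p=\infty$ the right side tends to $+\infty$, and no estimate of this form holds.

We end with two questions. The first is how the best constant in (4.1) depends on $n$; we have made no attempt to optimize it. The second is whether (4.1) remains true when the condition of Definition 2.1(i) is imposed only on cycles of length two, which suffices for subdifferentials when $\varepsilon=0$ by [2, 10]. The present proof does not cover that case, since the half-spaces of Lemma 3.1(i) come from conditions on more than two points.
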